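# Exponential Model Selection for Arbitrary Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study penalized maximum-likelihood estimation of a density over exponential models of piecewise polynomials. Castellan validated Akaike-type penalties for these models when the log density is bounded and the intervals are not too short, for a risk restricted to the event that the estimator stays above a threshold. We bound the whole squared Hellinger risk, for every density and every finite family of partitions, under a smaller penalty. The estimator is changed only when an interval contains fewer than a fixed number of observations. The bound involves an index of peakedness, which vanishes under Castellan's assumptions for large samples and costs at most a logarithmic factor for densities in $\mathbb L_{1+\alpha}$. An example with cubic pieces shows that this term cannot be removed.**

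***Index Terms*—Akaike's information criterion, density estimation, exponential families, Hellinger risk, Laplace's method, model selection.**

## I. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ with density $s$ with respect to the Lebesgue measure $\mu$ on $[0,1]$. We fit $\log s$ by piecewise polynomials, and choose the partition and the degrees by penalized likelihood. Akaike's criterion (AIC) [2] charges $D/n$ to a model with $D$ parameters. We ask for which densities a penalty this small is justified.

Barron and Sheu [3] obtained rates for the maximum-likelihood estimator on a given exponential model. Yang and Barron [4] treated selection among such models, with large constants in the penalty. The closest work to ours is that of Castellan [1, Theorem 2.1], whose theorem allows any leading constant above $1/2$. It requires a bounded $\log s$, intervals much longer than $(\log n)/n$, and one of two types of families of partitions. Moreover, it controls the loss of the estimator $\tilde s$ only on an event $\{\tilde s\ge\rho_n\}$. She regards this as the main drawback of her result.

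Later results do not remove these restrictions. The general theorems of Massart [5, Ch. 7] and of Cohen and Le Pennec [6] rest on bracketing entropy and do not reach the constant of AIC. Those of Aubert *et al.* [7] need bounded parameter sets and logarithmic factors in the penalty. Saumard and Navarro [8] prove sharp Kullback–Leibler oracle inequalities that allow some unbounded log densities, but only for histograms. Kaji [9] relaxes the boundedness of likelihood ratios in rate theorems for a given sieve. The $\rho$-estimators of Baraud and Birgé [10] need no assumption on $s$, and Butucea *et al.* [11] obtain adaptation by aggregating exponential series estimators. Neither procedure is a criterion of Akaike's type.

We prove a risk bound for Castellan's criterion with no assumption on $s$, none on the partitions, and no restricting event. We also show that the additional term in this bound is needed.

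The proof does not control the estimators in sup-norm. On each interval, we compare the maximum of the likelihood with an integral over the parameter, which yields an exponential moment with the chi-square constant. We do this under a well-behaved reference density and return to $s$ by a change of measure. The use of affinities to bound moments of likelihood ratios follows Barron and Cover [12] and Zhang [13]. The Laplace approximation of integrated likelihoods is classical (see Clarke and Barron [14]). For intervals of small mass we use an inequality of Agrawal [15].

## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Exponential Models of Piecewise Polynomials

Fix an integer $r\ge1$. Let $\mathfrak M$ be any finite set of pairs $\mathfrak m=(m,(r_I)_{I\in m})$, where $m$ is a partition of $[0,1]$ into $|m|$ intervals of positive length and $0\le r_I\le r$. The model $\mathcal E_{\mathfrak m}$ consists of the densities whose logarithm is a polynomial of degree at most $r_I$ on each $I\in m$. Its dimension is
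$$D_{\mathfrak m}=\sum_{I\in m}(r_I+1)-1 .$$
We write $\mathcal F_j$ for the model with one piece and degree $j$. If $t$ is a density with $\int_It>0$, then $t_I$ denotes the conditional density given $I$, transported affinely to $[0,1]$. Thus $t\in\mathcal E_{\mathfrak m}$ is specified by the masses of the intervals and the shapes $t_I\in\mathcal F_{r_I}$.

### B. Maximum-Likelihood Estimators

Let $N_I$ be the number of observations in $I$, and fix an integer $N_0\ge r+1$. If $N_I\ge N_0$, let $\hat t_I$ be the maximum-likelihood estimator in $\mathcal F_{r_I}$ computed from these observations, rescaled to $[0,1]$. It exists and is unique almost surely, because a nonconstant polynomial of degree at most $r$ cannot be maximal at $r+1$ points. If $N_I<N_0$, put $\hat t_I=1$. Let $\hat s_{\mathfrak m}$ be the density with masses $N_I/n$ and shapes $\hat t_I$.

When all the counts are at least $N_0$, this is the maximum-likelihood estimator on $\mathcal E_{\mathfrak m}$. Some convention is needed for small counts. In [1], one nearly empty interval causes the whole estimator to be replaced by $1$. Our convention acts on that interval alone. The expected fraction of observations that it affects is
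$$u_{\mathfrak m}=\frac1n\sum_{I\in m}\boldsymbol E\big[N_I\mathbb 1_{\{N_I<N_0\}}\big]\le\frac{N_0|m|}n .$$

The penalized estimator is $\tilde s=\hat s_{\hat{\mathfrak m}}$, where $\hat{\mathfrak m}$ minimizes
$$-\frac1n\sum_{i=1}^n\log\hat s_{\mathfrak m}(X_i)+\mathrm{pen}(\mathfrak m).$$

### C. Losses and an Index of Peakedness

We write $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ and $K(p,q)=\int p\log(p/q)$, and recall that $2h^2\le K$. When the second argument is a model, the infimum over that model is meant.

Fix $b\ge1$. For a density $p$ on $[0,1]$, let
$$R(p)=b\log\int_0^1p^{1+1/b}\,d\mu .$$
This is a Rényi divergence from the uniform density, and $0\le R(p)\le\log\|p\|_\infty$. For an almost everywhere positive density $q$, put
$$\omega_I(q)=\big(R(q_I)-b\big)_++\mathbb 1\Big\{r_I=0,\ n\int_Iq<N_0\Big\},\qquad \Pi(q)=\max_{\mathfrak m\in\mathfrak M}\sum_{I\in m}\omega_I(q).$$
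The *index of peakedness* of $s$ is
$$\Delta_n(s)=\inf_q\big\{nK(s,q)+\Pi(q)\big\}.$$
If all degrees are positive, the indicator disappears. Since $R(q_I)$ is at most the oscillation of $\log q$ on $I$, we then have
$$\Pi(q)\le\text{total variation of }\log q. \tag{1}$$

### D. The Main Theorem

*Theorem 2.1:* Let $c>1/2$ and $b\ge1$. There exist $C_1$, depending only on $c$, and $C_2,N_*$, depending only on $(c,r,b)$, with the following property. Let $N_0\ge N_*$, let $(L_{\mathfrak m})$ be nonnegative weights with $\sum_{\mathfrak m}e^{-L_{\mathfrak m}D_{\mathfrak m}}\le\Sigma$, and suppose that
$$\mathrm{pen}(\mathfrak m)\ge c\,\big(1+2\sqrt{L_{\mathfrak m}}+2L_{\mathfrak m}\big)\frac{D_{\mathfrak m}}n\qquad\text{for all }\mathfrak m\in\mathfrak M. \tag{2}$$
Then, for every $n\ge1$ and every density $s$,
$$\boldsymbol E\big[h^2(s,\tilde s)\big]\le C_1\Big[\inf_{\mathfrak m\in\mathfrak M}\big\{K(s,\mathcal E_{\mathfrak m})+\mathrm{pen}(\mathfrak m)+b\,u_{\mathfrak m}\big\}+\frac{\log(e+\Sigma)}n\Big]+C_2N_0\frac{\Delta_n(s)}n. \tag{3}$$

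Since $u_{\mathfrak m}\le N_0(2\,\mathrm{pen}(\mathfrak m)+1/n)$, the term $bu_{\mathfrak m}$ affects only the constants. In the setting of [1], the convention on small counts plays no role at all.

*Corollary 2.1:* Make the assumptions of [1, Theorem 2.1] on $s$ and on the partitions. More generally, assume that $\log s$ is bounded, that the number of distinct intervals is polynomial in $n$, and that their least length $\Gamma_n$ satisfies $n\Gamma_n/\log n\to\infty$. Under (2), the estimator defined in [1] satisfies
$$\boldsymbol E\big[h^2(s,\tilde s)\big]\le C_1\Big[\inf_{\mathfrak m}\big\{K(s,\mathcal E_{\mathfrak m})+\mathrm{pen}(\mathfrak m)\big\}+\frac{\log(e+\Sigma)}n\Big]+\frac{C_3}{n^2},$$
where $C_3$ does not depend on $n$.

The next result shows that the last term of (3) is needed.

*Theorem 2.2:* Let $\mathfrak M=\{\mathfrak m_1,\mathfrak m_2\}$, where all degrees equal $3$, $\mathfrak m_1$ has knots $\frac15,\frac35,\frac45$, and $\mathfrak m_2$ has knots $\frac25,\frac35$. For each $N_0\ge4$ there are positive constants $n_0,a_0,c_0$ such that the following holds. If $n\ge n_0$ and $a_0\le a\le e^n$, there is $s\in\mathcal E_{\mathfrak m_1}$ with $\|s\|_\infty\le\max(5,2a/n)$ and $\Delta_n(s)\le\log a$ for which
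$$\boldsymbol E\big[h^2(s,\tilde s)\big]\ge c_0\frac{\log a}n$$
whenever $0\le\mathrm{pen}\le(\log a)/(8n)$. The same is true for the estimator defined in [1].

*Remark 1:* Corollary 2.1 removes from [1, Theorem 2.1] the indicator of $\{\tilde s\ge\rho_n\}$ and the sup-norms of the log ratios between $s$ and its information projections. It also replaces $\Sigma$ by its logarithm.

*Remark 2:* The factor required in [1] is $c\big(1+\sqrt{2(1+1/c)L_{\mathfrak m}}\big)^2$, which is at least the one in (2). As $c\to1/2$, the coefficient of $L_{\mathfrak m}$ drops from $3$ to $1$. The form of (2) is the one found by Birgé and Massart [16] for Gaussian models. The constant $1/2$ cannot be lowered, already for histograms [1, Remark 4].

*Remark 3:* In Theorem 2.2, the bracket in (3) is of order $1/n$ for AIC. Taking $a=n$ shows that AIC can lose a factor $\log n$ on densities bounded by $5$. Taking $a=e^n$ shows that no penalty tending to zero gives uniform consistency, even for two fixed models, one of which is correct.

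*Remark 4:* The indicator in $\omega_I$ may be deleted if each interval of degree $0$ is counted twice in $D_{\mathfrak m}$ (see Section III-A2). The applications below then extend to degree $0$.

*Remark 5:* The threshold $N_*$ comes from a compactness argument, and we give no numerical value for it. We do not obtain a leading constant close to one, as [8] does for histograms.

### E. Applications

In this subsection all degrees are positive and $n\ge2$.

*1) Size of the Index:* If $s>0$ almost everywhere and $R(s_I)\le b$ for all intervals $I$, then $\Delta_n(s)=0$. This condition is a reverse Hölder inequality. For $b$ large enough, it holds for any given Muckenhoupt $A_\infty$ weight [17], and in particular for any beta density. Thus zeros and poles are compatible with the bound of [1], however short the intervals are. The next bound holds for every $b$, for instance $b=1$.

*Proposition 2.1:* Let $B\ge1$ satisfy $\int s\log_+(s/B)\le1/n$. If a density $t$ is monotone on each piece of a partition into $k$ intervals, then
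$$\Delta_n(s)\le nK(s,t)+2+2k\log(1+nB).$$

If $s\in\mathbb L_{1+\alpha}$ for some $\alpha>0$, the inequality $\log_+x\le x^\alpha/\alpha$ allows $\log B=O(\log n)$. Elements of $\mathcal E_{\mathfrak m}$ have $k\le D_{\mathfrak m}$, so
$$\Delta_n(s)\le\inf_{\mathfrak m}\big\{nK(s,\mathcal E_{\mathfrak m})+C(\alpha,\|s\|_{1+\alpha})\,D_{\mathfrak m}\log n\big\}. \tag{4}$$
If $s$ is also piecewise monotone, taking $t=s$ gives $\Delta_n(s)=O(\log n)$. Here $s$ may vanish on whole intervals.

*2) Regular Case:* Take the regular partitions with at most $n$ pieces, with a common degree in $\{1,\dots,r\}$. Any constant weight $L>0$ gives a $\Sigma$ independent of $n$. Hence every penalty $c'D_{\mathfrak m}/n$ with $c'>1/2$, and AIC in particular, satisfies (2) for suitable $c$ and $L$.

*Proposition 2.2:* Let $\mathrm{pen}(\mathfrak m)=c'D_{\mathfrak m}/n$ satisfy (2), and let $N_0\ge N_*$.

(i) For the regular collection above, if $|\sqrt{s(x)}-\sqrt{s(y)}|\le H|x-y|^\beta$ with $0<\beta\le1$, then
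$$\boldsymbol E\big[h^2(s,\tilde s)\big]\le Cn^{-2\beta/(2\beta+1)}.$$

(ii) For any collection, if $s>0$ almost everywhere and every interval in use satisfies $\|s_I\|_\infty\le e^b$ and $nP(I)\ge1$, then
$$\boldsymbol E\big[h^2(s,\tilde s)\big]\le C\Big(\inf_{\mathfrak m}\boldsymbol E\big[h^2(s,\hat s_{\mathfrak m})\big]+\frac1n\Big).$$

The constants depend only on $c,c',r,b,N_0,\Sigma$ and, in (i), on $H$.

Part (i) gives the usual rate in Hellinger distance without any positivity assumption. Part (ii) compares $\tilde s$ with the best estimator of the collection for the same loss. This comparison is the goal stated in [1, Sec. II-C], where a Kullback–Leibler bound is used in its place.

*3) Irregular Case:* Take all the partitions built on a grid of at most $n$ intervals, with all degrees in $\{1,\dots,r\}$. The weights given by $L_{\mathfrak m}D_{\mathfrak m}=|m|\log(2rn)$ yield $\Sigma\le1$, and the penalty then absorbs the last term of (4). Hence, for every $s\in\mathbb L_{1+\alpha}$,
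$$\boldsymbol E\big[h^2(s,\tilde s)\big]\le C(c,r,N_0,\alpha,\|s\|_{1+\alpha})\,\inf_{\mathfrak m}\big\{K(s,\mathcal E_{\mathfrak m})+\mathrm{pen}(\mathfrak m)\big\}.$$

## III. PROOF OF THE MAIN RESULTS

Fix $\tau\in(0,1/4]$, depending only on $c$, such that
$$\frac{1+2\tau}{2(1-\tau)}+3\tau\le c, \tag{5}$$
and put $\varepsilon=\tau^3/2$. Unless stated otherwise, $C$ depends only on $(\tau,r,b)$ and $C_\tau$ only on $\tau$. Both may change from line to line.

We use three standard inequalities. The first is the entropy inequality (see [5, Ch. 2]): on any measure space,
$$\int pg\le K(p,q)+\log\int qe^g. \tag{6}$$
The second follows from Hölder's inequality: for $\tau\le\lambda\le1-\tau$,
$$\int t^\lambda p^{1-\lambda}\le\big(1-h^2(p,t)\big)^{2\tau}\le e^{-2\tau h^2(p,t)}. \tag{7}$$
The third is the Remez inequality (see [18]): if $f$ is a polynomial of degree at most $r$ and $E\subset[0,1]$ has positive measure, then
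$$\sup_{[0,1]}|f|\le\big(4/\mu(E)\big)^r\sup_E|f|. \tag{8}$$

### A. Proof of Theorem 2.1

Fix a positive density $q$ with $K(s,q)+\Pi(q)<\infty$. We write $\boldsymbol E_q$ for the expectation when the sample has density $q$. Set
$$W_{\mathfrak m}=\sum_{i=1}^n\log\frac{\hat s_{\mathfrak m}}q(X_i),\qquad Y_{\mathfrak m}=W_{\mathfrak m}+\frac\varepsilon2\,n\,h^2(q,\hat s_{\mathfrak m}).$$
The first three steps show that, for $\tau\le\lambda\le1-\tau$,
$$\boldsymbol E_q\big[e^{\lambda Y_{\mathfrak m}}\big]\le C_\tau\,e^{3\tau^2D_{\mathfrak m}}(1-\lambda)^{-D_{\mathfrak m}/2}\,e^{C\Pi(q)}. \tag{9}$$

*1) Conditioning on the Counts:* Let $\nu_I=n\int_Iq$ and $z_\nu(k)=k\log(k/\nu)-k+\nu\ge0$. Let $V_I$ be the sum of $\log(\hat t_I/q_I)$ over the rescaled observations of $I$. Then
$$W_{\mathfrak m}=\sum_I\big(z_{\nu_I}(N_I)+V_I\big).$$
Apply the triangle inequality through the density with masses $N_I/n$ and shapes $q_I$, and use $2h^2\le K$ for the masses. This gives
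$$nh^2(q,\hat s_{\mathfrak m})\le\sum_I\big(z_{\nu_I}(N_I)+2N_Ih^2(q_I,\hat t_I)\big).$$
Given the counts, the intervals carry independent samples from the densities $q_I$. With $\lambda'=\lambda+\varepsilon$, we get
$$\boldsymbol E_q\big[e^{\lambda Y_{\mathfrak m}}\big]\le\boldsymbol E_q\Big[\prod_Ie^{\lambda'z_{\nu_I}(N_I)}G_I(N_I)\Big], \tag{10}$$
where
$$G_I(k)=\boldsymbol E_q\big[e^{\lambda V_I+\varepsilon kh^2(q_I,\hat t_I)}\,\big|\,N_I=k\big]$$
is defined for every $k\ge0$ through a sample of size $k$ from $q_I$. Note that $\lambda'\le1-\tau/2$ and $(1-\lambda')^{-1}\le e^{\tau^2}(1-\lambda)^{-1}$.

If $k<N_0$ or $r_I=0$, then $\hat t_I=1$, and (7) gives $G_I(k)\le1$. Otherwise we apply Lemma 2 of Appendix II. When $R(q_I)\le b+1$ we use its part (ii). When $R(q_I)>b+1$ we use its part (i), together with $1+R(q_I)\le(b+2)(R(q_I)-b)$. If $N_*$ is large enough, it follows that for all $k$
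$$G_I(k)\le\gamma_I:=e^{\tau^2r_I}(1-\lambda)^{-r_I/2}e^{C\omega_I(q)}.$$

*2) Poisson Counts:* Let $\mathsf p_\nu(k)=e^{-\nu}\nu^k/k!$, and put
$$v_\nu(k)=\mathsf p_\nu(k)e^{\lambda'z_\nu(k)},\qquad A_I=\sum_{k\ge0}v_{\nu_I}(k)G_I(k).$$
We claim that
$$A_I\le e^{2\tau^2}(1-\lambda)^{-1/2}\gamma_I. \tag{11}$$

By Lemma 3(iii) of Appendix III, there is $\nu_0=\nu_0(\tau)$ such that $\sum_kv_\nu(k)\le e^{\tau^2}(1-\lambda')^{-1/2}$ for $\nu\ge\nu_0$. This proves (11) when $\nu_I\ge\nu_0$.

By Lemma 3(iv), we may take $N_*\ge\nu_0$ so large that $\sum_{k\ge N_*}v_\nu(k)\le\tau^2$ for all $\nu<\nu_0$. For $\nu_I<\nu_0$, Lemma 3(i) then gives
$$A_I\le e^{\tau^2}(1-\lambda)^{-1}+\tau^2\gamma_I .$$
If $r_I\ge1$, the first term is at most $(1-\lambda)^{-1/2}\gamma_I$. If $r_I=0$, then $\omega_I(q)\ge1$ because $\nu_I<N_0$, and the same is true once the constant in $\gamma_I$ is large enough. In both cases (11) follows.

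For Remark 4, replace $r_I=0$ by $r_I=1$ in $\gamma_I$. The indicator in $\omega_I$ is then never used.

*3) Return to a Fixed Sample Size:* The right-hand side of (10) equals
$$\frac1{\mathsf p_n(n)}\sum_{(k_I):\,\sum k_I=n}\ \prod_Iv_{\nu_I}(k_I)G_I(k_I),$$
and $\mathsf p_n(n)\ge1/(e\sqrt n)$. Choose $J\in m$ with $\nu_J\ge n/|m|$. By Lemma 3(ii), the factor of index $J$ is at most $C_\tau\gamma_J\sqrt{|m|/n}$. The other counts determine $k_J$, and we sum over them freely. Hence
$$\boldsymbol E_q\big[e^{\lambda Y_{\mathfrak m}}\big]\le C_\tau\sqrt{|m|}\;\gamma_J\prod_{I\ne J}A_I .$$
Now (9) follows from (11), from $\sum_Ir_I+|m|-1=D_{\mathfrak m}$, and from $\sqrt{|m|}\le C_\tau e^{\tau^2D_{\mathfrak m}}$.

*4) Summation Over the Models and Change of Measure:* For a given $\mathfrak m$, put
$$\kappa=1+2\sqrt{L_{\mathfrak m}}+2L_{\mathfrak m},\qquad\kappa'=(1+2\tau)\kappa,\qquad\lambda=(1-\tau)(1-1/\kappa').$$
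Then $\tau\le\lambda\le1-\tau$. Since $\log\kappa\le2\sqrt{L_{\mathfrak m}}$, we have
$$\kappa'-1-\log\kappa'\ge\kappa-1-\log\kappa\ge2L_{\mathfrak m}.$$
Using $1/(1-\lambda)\le\kappa'$ and (5), we obtain
$$L_{\mathfrak m}+\frac12\log\frac1{1-\lambda}+3\tau^2\le\frac{\kappa'-1}2+3\tau\lambda\le\lambda c\kappa .$$
Thus (2) and (9) give
$$\boldsymbol E_q\big[e^{\lambda(Y_{\mathfrak m}-n\,\mathrm{pen}(\mathfrak m))}\big]\le C_\tau e^{C\Pi(q)}e^{-L_{\mathfrak m}D_{\mathfrak m}} .$$
Let $Y=\max_{\mathfrak m}(Y_{\mathfrak m}-n\,\mathrm{pen}(\mathfrak m))_+$. Each $\lambda$ is at least $\tau$, so $\boldsymbol E_q[e^{\tau Y}]\le1+C_\tau\Sigma e^{C\Pi(q)}$. Inequality (6) on $[0,1]^n$ now yields, under the true density,
$$\tau\boldsymbol E[Y]\le nK(s,q)+C\Pi(q)+\log(1+C_\tau\Sigma). \tag{12}$$

*5) The Likelihood of a Fixed Model:* Fix $\mathfrak m$ and $t\in\mathcal E_{\mathfrak m}$ with $K(s,t)<\infty$. Let $t^*$ have masses $P(I)$, shape $t_I$ when $N_I\ge N_0$, and shape $1$ otherwise. Its likelihood does not exceed that of $\hat s_{\mathfrak m}$, and it depends on the data only through the counts. Conditioning on them, and omitting intervals with $P(I)=0$, we find
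$$\boldsymbol E\Big[\sum_i\log\frac s{t^*}(X_i)\Big]\le n\sum_IP(I)K(s_I,t_I)+\sum_I\boldsymbol E\big[N_I\mathbb 1_{\{N_I<N_0\}}\big]K(s_I,1).$$
By (6) with $g=b^{-1}\log q_I$,
$$K(s_I,1)\le(1+b)K(s_I,q_I)+R(q_I)\le(1+b)K(s_I,q_I)+b+\omega_I(q).$$
The chain rule gives $\sum_IP(I)K(s_I,t_I)\le K(s,t)$, and likewise for $q$. Since $\log(q/s)(X_1)$ has nonpositive mean, we conclude that
$$\boldsymbol E[-W_{\mathfrak m}]\le nK(s,t)+(1+b)nK(s,q)+b\,n\,u_{\mathfrak m}+N_0\Pi(q). \tag{13}$$

*6) Conclusion:* By the definitions of $Y$ and $\hat{\mathfrak m}$,
$$\frac\varepsilon2nh^2(q,\tilde s)\le Y-W_{\hat{\mathfrak m}}+n\,\mathrm{pen}(\hat{\mathfrak m})\le Y-W_{\mathfrak m}+n\,\mathrm{pen}(\mathfrak m).$$
Also $h^2(s,\tilde s)\le K(s,q)+2h^2(q,\tilde s)$. Take expectations, insert (12) and (13), and optimize over $t$, $\mathfrak m$ and $q$. This proves (3). $\square$

### B. Proof of Corollary 2.1

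The assumptions of [1] imply $n\Gamma_n/\log n\to\infty$. Each partition then has at most $n$ pieces for large $n$, and either hypothesis $(\mathbf H_1)$ or $(\mathbf H_2)$ of [1] gives polynomially many intervals. So it suffices to treat the more general assumptions.

Take $b=\max(1,2\|\log s\|_\infty)$ and $N_0=\max(\lceil N_*\rceil,r+1)$. For large $n$, every interval satisfies $nP(I)\ge2N_0$. Hence $\Delta_n(s)\le\Pi(s)=0$, and Chernoff's bound gives $\boldsymbol P(N_I<N_0)\le e^{-nP(I)/8}$.

For large $n$, the event that some count is below $N_0$ therefore has probability at most $n^{-2}$. It follows that $u_{\mathfrak m}\le n^{-2}$. Off this event the two estimators coincide. Since $h^2\le1$, this event and the remaining values of $n$ contribute at most $C_3/n^2$. $\square$

### C. Proof of Theorem 2.2

Here constants depend only on $N_0$. Let $\delta^2=(\log a)/(64n)$, so that $\delta\le1/8$, and define
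$$s(x)=\begin{cases}\dfrac{ae^{-ax}}{n(1-e^{-a/5})},&0\le x<\frac15,\\[2mm] 5/n,&\frac15\le x<\frac35,\\[1mm] \frac52(1-\frac3n)(1+\delta),&\frac35\le x<\frac45,\\[1mm] \frac52(1-\frac3n)(1-\delta),&\frac45\le x\le1.\end{cases}$$
Then $s\in\mathcal E_{\mathfrak m_1}$, and the bound on $\|s\|_\infty$ holds. In both partitions, $\|s_I\|_\infty\le a$ on the first interval and $\|s_I\|_\infty\le2$ on the others. So $\Delta_n(s)\le\Pi(s)\le\log a$.

*1) An Event of Constant Probability:* Consider the intervals $[(2i-1)/a,2i/a]$ for $1\le i\le N_0$, the interval $[\frac14,\frac13]$, and $N_0$ fixed disjoint closed subintervals of $(\frac25,\frac35)$. Let $\mathcal A$ be the event that each of them contains exactly one observation and that $[0,\frac35)$ contains no other. Each of these intervals has probability at least $1/(Cn)$, and $P([0,\frac35))=3/n$. Hence $\boldsymbol P(\mathcal A)\ge1/C$. On $\mathcal A$, let $\xi$ be the observation in $[\frac14,\frac13]$.

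*2) The Likelihoods on $[0,\frac35)$:* On a fixed interval, the maximal log likelihood of the cubic family is a convex function of the empirical moments. It is finite near the moments of any four or more distinct points. It is therefore bounded on compact sets of such configurations. Apply this to the observations in $[\frac15,\frac35)$, and to the points $aX_i$ in $[0,2N_0+1]$, where the rescaled fitted density has integral at most one. On $\mathcal A$ we get
$$\sum_{X_i<3/5}\log\hat s_{\mathfrak m_1}(X_i)\le-(2N_0+1)\log n+N_0\log a+C .$$

For $\mathfrak m_2$, consider on $[0,\frac25]$ the cubic
$$f(x)=\Big(1-\frac x{2\xi}\Big)\log a-ax(x-\xi)^2 .$$
For $x\le\xi/2$ we have $f(x)\le\log a-ax/64$. For $x\ge\xi/2$ we have
$$f(x)\le\tfrac12\log a+2|x-\xi|\log a-\tfrac a8(x-\xi)^2\le\tfrac12\log a+C-\tfrac a{16}(x-\xi)^2 .$$
Hence $\int_0^{2/5}e^f\le C$. Moreover $f(\xi)=\frac12\log a$, and $f\ge\log a-C$ on $[0,2N_0/a]$. Using this shape on $[0,\frac25)$ and a constant on $[\frac25,\frac35)$, we obtain
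$$\sum_{X_i<3/5}\log\hat s_{\mathfrak m_2}(X_i)\ge-(2N_0+1)\log n+\big(N_0+\tfrac12\big)\log a-C .$$

*3) The Likelihoods on $[\frac35,1]$:* Condition on $\mathcal A$. Let $N_+,N_-$ be the counts of the two halves of $[\frac35,1]$, and let $n'=N_++N_-$. The fit of $\mathfrak m_2$ is at least as good as the constant one. The log likelihood of $\mathfrak m_1$ exceeds that of the constant fit by
$$\sum_\pm N_\pm\log\frac{2N_\pm}{n'}+V_++V_-\le\frac{(N_+-N_-)^2}{n'}+V_++V_-,$$
where $V_\pm\ge0$ are the maximal log likelihoods of uniform samples in $\mathcal F_3$.

The first term on the right has mean at most $1+n\delta^2$. With conditional probability at least $3/4$, both counts exceed $n/4$. Given such counts, $V_\pm$ have bounded means, by Lemma 2(i) with $p=1$ and Jensen's inequality. By Markov's inequality, with conditional probability at least $1/2$, both counts exceed $n/4$ and the excess is at most $4n\delta^2+C=\frac1{16}\log a+C$.

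On this event, the total log likelihood of $\mathfrak m_2$ exceeds that of $\mathfrak m_1$ by at least $\frac7{16}\log a-C>\frac18\log a$. So $\mathfrak m_2$ is selected. All counts are at least $N_0$ there, so the convention on small counts is irrelevant.

*4) The Loss:* Let $t\in\mathcal E_{\mathfrak m_2}$, and let $l_+>l_-$ be the two values of $\log s$ on $[\frac35,1]$. Then $l_+-l_-\ge2\delta$. Suppose that $|\log t-l_+|\le16^{-3}\delta$ on half of $[\frac35,\frac45]$. By (8), $|\log t-l_+|\le\delta$ on $[\frac35,1]$, so $|\log t-l_-|\ge\delta$ on $[\frac45,1]$. In all cases, therefore, $|\log(t/s)|\ge16^{-3}\delta$ on a set of measure $1/10$ where $s\ge1$. Hence $h^2(s,t)\ge\delta^2/C$, and the theorem follows. $\square$

### D. Proofs of Propositions 2.1 and 2.2

Let $\varphi(x,y)=x\log(x/y)-x+y\ge0$. If $q$ is the normalization of a positive function $q^\circ$, then $K(s,q)\le\int\varphi(s,q^\circ)$.

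*1) Proposition 2.1:* Take $q^\circ=\min(t,B)+1/n$. Where $s\le B<t$, we have $\varphi(s,B)\le\varphi(s,t)$. Where $s>B$, we have $\varphi(s,B)\le s\log(s/B)$. Adding $1/n$ to the second argument increases $\varphi$ by at most $1/n$. So $K(s,q)\le K(s,t)+2/n$.

The function $\log q$ is monotone on each of $k$ intervals and has oscillation at most $\log(1+nB)$. Its total variation is thus at most $2k\log(1+nB)$, and (1) applies. $\square$

*2) Proposition 2.2(i):* Let $k=\lceil n^{1/(2\beta+1)}\rceil$. On each interval $I$ of the regular partition with $k$ pieces, put $q^\circ=(\sup_I\sqrt s+k^{-\beta})^2$. Since $\varphi(x,y)\le(x-y)^2/y$ and $s\le q^\circ$,
$$K(s,q)\le4\int\big(\sqrt{q^\circ}-\sqrt s\big)^2\le4(H+1)^2k^{-2\beta}.$$
Adjacent values of $\sqrt{q^\circ}$ have ratio at most $1+H$, so $\Pi(q)\le2k\log(1+H)$ by (1). The density $q$ also belongs to a model of the collection of dimension $2k-1$. Use it in both terms of (3). $\square$

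*3) Proposition 2.2(ii):* Here $\Delta_n(s)=0$. By (3), it suffices to bound $K(s,\mathcal E_{\mathfrak m})$ and $(|m|-1)/n$ by a multiple of the risk of $\hat s_{\mathfrak m}$.

Let $t\in\mathcal E_{\mathfrak m}$ and $h_I=h(s_I,t_I)$. Minimizing over the mass of $t$ on $I$ gives $\int_I(\sqrt s-\sqrt t)^2\ge P(I)h_I^2$. If $h_I^2\ge1/2$, then $K(s_I,1)\le b\le2bh_I^2$. Otherwise Lemma 1(i) bounds $\|\log t_I\|_\infty$, so $s_I/t_I\le C$. Since $\varphi(x,1)\le C(\sqrt x-1)^2$ for bounded $x$, this gives $K(s_I,t_I)\le Ch_I^2$. Therefore
$$K(s,\mathcal E_{\mathfrak m})=\sum_IP(I)K(s_I,\mathcal F_{r_I})\le Ch^2(s,t).$$
By continuity, this also holds for $t=\hat s_{\mathfrak m}$.

Next, at least $|m|-1$ intervals have $P(I)\le1/2$. For such an interval, with $\nu=nP(I)\ge1$, the count $N_I$ has variance at least $\nu/2$ and fourth central moment at most $4\nu^2$. Hölder's inequality gives $(\boldsymbol E|N_I-\nu|)^2\ge\nu/32$. The Cauchy–Schwarz inequality then gives $\boldsymbol E[(\sqrt{N_I}-\sqrt\nu)^2]\ge1/128$. Grouping by intervals does not increase $h$, so
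$$\boldsymbol E\big[h^2(s,\hat s_{\mathfrak m})\big]\ge\frac{|m|-1}{256\,n}.\qquad\square$$

## APPENDIX I
## HELLINGER GEOMETRY OF THE POLYNOMIAL FAMILY

Fix $1\le j\le r$. We identify with $\mathbb R^j$ the space of polynomials $\theta$ of degree at most $j$ with $\int_0^1\theta=0$, and write $|\theta|$ for the $\mathbb L_2$ norm. Then $\mathcal F_j=\{t_\theta\}$, where $t_\theta=e^{\theta-\Psi(\theta)}$ and $\Psi(\theta)=\log\int e^\theta$. By the equivalence of norms, $|\theta|\le\|\log t_\theta\|_\infty\le C|\theta|$.

*Lemma 1:* (i) If $R(p)\le R$ and $|\theta|\ge T_R:=e^{C(1+R)}$, then
$$1-h^2(p,t_\theta)\le\tfrac12|\theta|^{-\sigma},\qquad\text{where }\sigma=\frac1{8r(b+1)} .$$

(ii) If $T\ge2$ and $|\theta|,|\theta'|\le T$, then $h(t_\theta,t_{\theta'})\ge T^{-C}|\theta-\theta'|$.

*Proof:* (i) Let $T=|\theta|\ge2$ and $E=\{t_\theta>1/T\}$. Apply Markov's inequality to $\{t_\theta>T\}$ and (8) to $\{|\log t_\theta|\le\log T\}$. This gives
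$$\mu(E)\le\frac1T+4\Big(\frac{\log T}T\Big)^{1/r}\le CT^{-1/(2r)} .$$
By Hölder's inequality, $\int_Ep\le(e^R\mu(E))^{1/(b+1)}$. Hence
$$\int\sqrt{pt_\theta}\le T^{-1/2}+\Big(\int_Ep\Big)^{1/2}\le Ce^RT^{-2\sigma},$$
and (i) follows.

(ii) The polynomial $\log t_\theta$ is nonnegative somewhere and is $CT$-Lipschitz. So it is at least $-1$ on an interval $J$ with $\mu(J)\ge1/(CT)$. Let $g=\log(t_{\theta'}/t_\theta)$, so that $|\theta-\theta'|\le\|g\|_\infty\le CT$. On $J$,
$$|\sqrt{t_{\theta'}}-\sqrt{t_\theta}|\ge e^{-1/2}|e^{g/2}-1|\ge|g|/(CT).$$
By (8), $|g|\ge(\mu(J)/8)^r\|g\|_\infty$ on at least half of $J$. Integrating over that half proves (ii). $\square$

## APPENDIX II
## EXPONENTIAL MOMENTS OF THE LIKELIHOOD RATIO

The density $p$ below need not belong to the model.

*Lemma 2:* Let $\hat t=t_{\hat\theta}$ be the maximum-likelihood estimator in $\mathcal F_j$ based on a sample $U_1,\dots,U_N$ from a positive density $p$. For $\tau\le\lambda\le1-\tau$, put
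$$G=\boldsymbol E\exp\Big\{\lambda\sum_{i=1}^N\log\frac{\hat t}p(U_i)+\varepsilon Nh^2(p,\hat t)\Big\}.$$

(i) If $N\ge(r+1)/(\sigma\tau)$, then $G\le e^{C(1+R(p))}$.

(ii) For each $R$ there is $N_1=N_1(\tau,r,b,R)$ such that $G\le e^{\tau^2j}(1-\lambda)^{-j/2}$ whenever $R(p)\le R$ and $N\ge N_1$.

*Proof:* Let $\mathcal L(\theta)=\prod_i(t_\theta/p)(U_i)$. The likelihood equations give
$$\mathcal L(\hat\theta)=\mathcal L(\theta)\,e^{NK(\hat t,t_\theta)} .$$
Also $h^2(p,\hat t)\le2h^2(p,t_\theta)+K(\hat t,t_\theta)$. Hence, for every $\theta$,
$$\mathcal L(\hat\theta)^\lambda e^{\varepsilon Nh^2(p,\hat t)}\,e^{-(\lambda+\varepsilon)NK(\hat t,t_\theta)}\le\mathcal L(\theta)^\lambda e^{2\varepsilon Nh^2(p,t_\theta)} .$$
Put $\rho(\theta)=\int t_\theta^\lambda p^{1-\lambda}$ and $N'=(1-\varepsilon/\tau)N\ge N/2$. By (7), the right-hand side has mean at most $\rho(\theta)^{N'}$. Integrating against a bounded positive weight $w$, we obtain
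$$G\le\frac{\int\rho(\theta)^{N'}w(\theta)\,d\theta}{\inf_\vartheta\int e^{-(\lambda+\varepsilon)NK(t_\vartheta,t_\theta)}w(\theta)\,d\theta}. \tag{14}$$

Let $\mathcal I(\theta)=\nabla^2\Psi(\theta)$. This is the covariance matrix of the basis polynomials under $t_\theta$. It is continuous and positive definite, and its eigenvalues are bounded by some $\Lambda=\Lambda(r)$. Moreover,
$$K(t_\vartheta,t_\theta)=\Psi(\theta)-\Psi(\vartheta)-\langle\nabla\Psi(\vartheta),\theta-\vartheta\rangle\le\tfrac\Lambda2|\theta-\vartheta|^2. \tag{15}$$

Suppose that $R(p)\le R$. Let $T=T_R$, and let $\theta_0$ minimize $h(p,t_\theta)$ over $|\theta|\le T$. On this ball, $h(p,t_\theta)\ge\frac12h(t_{\theta_0},t_\theta)$. So (7) and Lemma 1 give
$$\rho(\theta)^{N'}\le\begin{cases}\exp\big(-\tau NT^{-C}|\theta-\theta_0|^2\big),&|\theta|\le T,\\ \big(2|\theta|^\sigma\big)^{-\tau N},&|\theta|>T.\end{cases} \tag{16}$$
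When $\sigma\tau N\ge r+1$, the second bound has integral at most $C2^{-\tau N}$.

(i) Take $w=1$ and $R=R(p)$. By (16), the numerator of (14) is at most $CT^CN^{-j/2}$. By (15), the denominator is at least $N^{-j/2}/C$. This proves (i).

(ii) Now $T$ is fixed. Choose a continuous $w$ with $\sqrt{\det\mathcal I}\le w\le\Lambda^{j/2}$, equal to $\sqrt{\det\mathcal I}$ for $|\theta|\le T$ and to $\Lambda^{j/2}$ for $|\theta|\ge T+1$.

Restrict the integral in the denominator of (14) to $|\theta-\vartheta|\le N^{-1/4}$. For $|\vartheta|\le T+2$, use Taylor's formula and the uniform continuity of $\mathcal I$ and $\mathcal I^{-1}$ on compact sets. For $|\vartheta|>T+2$, use (15). Uniformly in $\vartheta$ and $\lambda$, the denominator is then at least
$$(1-o(1))\Big(\frac{2\pi}{(\lambda+\varepsilon)N}\Big)^{j/2}. \tag{17}$$

It suffices to show that, along any sequence of triples $(N,p,\lambda)$ with $N\to\infty$ and $R(p)\le R$,
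$$\limsup\,(1-\lambda)^{j/2}G\le\Big(\frac{1+\tau^2/2}{1-\tau^2/2}\Big)^{j/2}, \tag{18}$$
because the right-hand side is strictly less than $e^{\tau^2j}$. Passing to a subsequence, we may assume that $\theta_0\to\theta_*$ and that $h(p,t_{\theta_0})$ converges.

If the limit is positive, then (7) and the second bound in (16) show that the numerator of (14) is exponentially small. So $G\to0$.

If the limit is zero, then $p\to t_{\theta_*}$ in $\mathbb L_1$. By (16), the complement of the ball $\mathcal B=\{|\theta-\theta_0|\le N^{-1/4}\}$ contributes $o(N^{-j/2})$ to the numerator. The function $\psi=-\log\rho$ is nonnegative, and
$$\nabla^2\psi(\theta)=\lambda\mathcal I(\theta)-\lambda^2\mathcal J(\theta),$$
where $\mathcal J(\theta)$ is the covariance matrix of the basis polynomials under the density $t_\theta^\lambda p^{1-\lambda}/\rho(\theta)$. Since $t_\theta^\lambda p^{1-\lambda}$ lies between $t_\theta$ and $p$, this density tends to $t_{\theta_*}$ in $\mathbb L_1$, uniformly on $\mathcal B$. Hence $\nabla^2\psi=\lambda(1-\lambda)\mathcal I(\theta_*)+o(1)$ uniformly on $\mathcal B$.

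Let $\theta_1$ minimize $\psi$ on the convex set $\mathcal B$. In Taylor's formula at $\theta_1$, the terms of order zero and one are nonnegative on $\mathcal B$. Thus
$$\psi(\theta)\ge\frac{1-o(1)}2\lambda(1-\lambda)\big\langle\mathcal I(\theta_*)(\theta-\theta_1),\theta-\theta_1\big\rangle\qquad(\theta\in\mathcal B).$$
Since $w\to\sqrt{\det\mathcal I(\theta_*)}$ uniformly on $\mathcal B$, the numerator of (14) is at most
$$(1+o(1))\Big(\frac{2\pi}{\lambda(1-\lambda)N'}\Big)^{j/2}.$$
Dividing by (17) and using $\varepsilon/\lambda\le\varepsilon/\tau=\tau^2/2$ gives (18). $\square$

## APPENDIX III
## CONTROL OF THE POISSON DEVIANCE

Part (i) below, with its proof, is the Poisson form of Agrawal's inequality for binomial counts [15].

*Lemma 3:* For $\nu>0$ and $0<\lambda<1$, let $v_\nu(k)=\mathsf p_\nu(k)e^{\lambda z_\nu(k)}$. Then:

(i) $\sum_kv_\nu(k)\le(1-\lambda)^{-1}$.

Moreover, uniformly in $\lambda\le1-\tau/2$:

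(ii) $\max_kv_\nu(k)\le C_\tau\nu^{-1/2}$;

(iii) $\sum_kv_\nu(k)\to(1-\lambda)^{-1/2}$ as $\nu\to\infty$;

(iv) $v_\nu(k)\le e^{-\tau k/2}$ for $k\ge e^2\nu$.

*Proof:* Put $y=(1-\lambda)\nu$. The inequality between the arithmetic and geometric means gives
$$v_\nu(k)=e^{-y-\lambda k}\frac{(\nu^{1-\lambda}k^\lambda)^k}{k!}\le e^{-y-\lambda k}\frac{(y+\lambda k)^k}{k!} .$$
The classical Lagrange series
$$\sum_{k\ge0}\frac{(x+k)^k}{k!}(\lambda e^{-\lambda})^k=\frac{e^{x\lambda}}{1-\lambda},$$
taken at $x=y/\lambda$, gives (i).

Next, $v_\nu(k)=\mathsf p_k(k)e^{-(1-\lambda)z_\nu(k)}$, with $\mathsf p_0(0)=1$. If $k\ge\nu/2$, Stirling's formula gives $\mathsf p_k(k)\le\nu^{-1/2}$. If $k<\nu/2$, then $z_\nu(k)\ge\nu/8$. This proves (ii). If $k\ge e^2\nu$, then $z_\nu(k)\ge k$, which proves (iv).

Finally, let $N$ be Poisson with mean $\nu\to\infty$. By the central limit theorem, $2z_\nu(N)$ converges in law to $\chi_1^2$. Part (i), with a larger $\lambda$, gives uniform integrability, so (iii) holds for each $\lambda$. The convergence is uniform because the sums are monotone in $\lambda$ and the limit is continuous. $\square$
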